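# The optimal Cholesky cost of representing a Gaussian field by a Markov random field with bounded neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Summary.** The stochastic partial differential equation approach represents certain Gaussian fields (GFs) by Gaussian Markov random fields (GMRFs), so that inference can use sparse Cholesky factorisation. It leaves open which fields have such a representation, and how cheap the best one is. We answer this for every non-singular covariance matrix on $n$ sites. Consider all GMRFs that reproduce the covariance, on any graph with at most $\Delta\ge6$ neighbours per node and with any number of latent nodes. Up to a factor depending only on $\Delta$, the least Cholesky operation count equals the minimum of $\sum_A\{1+r(A)\}^3$ over recursive bisections of the sites, where $r(A)$ is the rank of the covariance between a cluster $A$ and its complement. This order is always attained on a planar graph with at most six neighbours per node.

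If a Kullback–Leibler error of at most one is allowed, the same characterisation holds in terms of canonical correlations, up to a factor of order $\log n$ in the error. As an illustration, take a Matérn field with smoothness $\nu>1/4$, observed with noise on a lattice in the unit square. For fixed parameters and accuracy, the optimal count has exact order $n+n^{6/(4\nu+3)}$, which is $n^{6/5}$ for the exponential covariance.

**Keywords:** Canonical correlations, Gaussian fields, Gaussian Markov random fields, Latent variables, Nested dissection, Sparse matrices, Stochastic realisation.

## 1. Introduction

A Gaussian field is usually specified by its covariance, and a direct likelihood evaluation at $n$ sites then takes $\mathcal O(n^3)$ operations. For a GMRF on a planar mesh with $n$ nodes, sparse factorisation takes $\mathcal O(n^{3/2})$. Lindgren, Rue and Lindström (2011) therefore proposed to model with a GF and to compute with a GMRF that represents it. They pointed out that this requires a sufficiently accurate GMRF with small neighbourhoods to exist, and that the size of the class of such GMRFs was unknown. They then constructed representations for the Matérn fields that solve a stochastic partial differential equation (SPDE) of integer order.

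Much is now known about particular constructions; see Lindgren et al. (2022) for a review. Fractional orders can be handled by rational approximation (Bolin and Kirchner, 2020), and the effects of mesh size and mass lumping have been analysed (Sanz-Alonso and Yang, 2022; Almeida-Sousa et al., 2026). Schäfer et al. (2021) obtain sparse inverse Cholesky factors for Green's functions of elliptic operators. These results give sufficient conditions. In the other direction, the theorem of Rozanov (1977) says when a stationary field is itself Markov. It does not limit representations with latent nodes, such as the extra vertices of a mesh.

The purpose of this paper is to give a condition that is both necessary and sufficient. We show that the cost of the best representation with bounded neighbourhoods is determined, up to a constant factor, by the ranks of the cross-covariances. No stationarity, smoothness or geometry is assumed.

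Several earlier ideas are relevant.

(a) For time series, the minimal state dimension is the rank of the covariance between past and future, and canonical variates provide the state (Akaike, 1975). Irving and Willsky (2001) used canonical correlations to build models of fields on a prescribed tree.

(b) Hierarchically semi-separable matrices can be embedded in larger sparse systems (Chandrasekaran et al., 2006). Amsel et al. (2025) prove that greedy truncation on a prescribed tree is optimal in squared Frobenius norm up to a logarithm. Chandrasekaran et al. (2019) study how off-diagonal ranks relate to representations on a given graph, a question that Govindarajan et al. (2024) settle for trees.

(c) The closest result comes from graph theory. Over the binary field, rank-width is at most tree-width plus one (Oum, 2008), and every graph of rank-width $k$ is a pivot-minor of a graph of tree-width at most $2k$ (Kwon and Oum, 2014).

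A width controls only the largest separator, and so determines the operation count only up to a polynomial factor. Here we determine the total count, optimised over graphs, orderings and latent nodes, with a positive definite precision matrix. Two steps make this possible. One converts any Cholesky ordering into a recursive bisection with only a constant loss. The other converts any recursive bisection into an exact planar GMRF.

Sec. 2 states the two main results, and Sec. 3 gives some consequences. Sec. 4 applies them to Matérn fields observed with noise, and Sec. 5 discusses their limits. The appendices contain the construction (A), the converse (B), the approximation theory (C), and the remaining proofs (D).

## 2. Preliminaries and main results

Let $x\sim\mathsf N(0,\Sigma)$ be the values of a field at $n\ge2$ sites, with $\Sigma$ positive definite. Any measurement noise is included in $x$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

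### 2.1. Representations and their cost

DEFINITION 1. *A representation with at most $\Delta$ neighbours consists of a graph $G$ on ordered nodes $1,\dots,N$, with all degrees at most $\Delta$, and a model*

$$\tilde x=Bw+e,\qquad w\sim\mathsf N(0,Q^{-1}),\qquad e\sim \mathsf N(0,D).$$

*Here $Q$ is positive definite, and $Q_{uv}=0$ for distinct non-adjacent nodes. Each row of the $n\times N$ matrix $B$ is supported on a clique of $G$. The matrix $D\ge0$ is diagonal, and $e$ is independent of $w$.*

The covariance of the representation is $\tilde\Sigma=BQ^{-1}B^{\mathsf T}+D$. In the SPDE approach, $w$ holds the basis weights and $B$ interpolates within triangles. The clique condition ensures that conditioning on noisy data preserves the graph.

Let $d_v-1$ be the number of nodes later than $v$ that can be reached from $v$ by a path whose interior nodes precede $v$. Then $d_v$ is the number of structural non-zeros in column $v$ of the Cholesky factor (Rose et al., 1976). We define

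$$\text{work}=n+\sum_{v=1}^N d_v^2 .$$

This is the usual operation count, in which accidental cancellations are ignored, plus the cost of reading the data.

Write $\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma)$ for the Kullback–Leibler divergence between the centred Gaussian distributions, with expectation taken under $\Sigma$. Our object of study is

$$\mathcal C_\Delta(\Sigma,\varepsilon)=\text{the least work of a representation with at most $\Delta$ neighbours and }\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma)\le\varepsilon .$$

By Pinsker's inequality, such a representation changes the probability of any event by at most $\sqrt{\varepsilon/2}$.

### 2.2. Main result 1

A *hierarchy* $\mathcal T$ is the family of $2n-1$ sets obtained by splitting the sites into two non-empty parts, and splitting each part again until single sites remain. Its members are called *clusters*. The splits need not be balanced or geometric. For a set $A$ of sites, let $r(A)=\operatorname{rank}\Sigma_{A,A^c}$, and define

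$$\mathcal W(\Sigma)=\min_{\mathcal T}\sum_{A\in\mathcal T}\{1+r(A)\}^3. \tag{1}$$

MAIN RESULT 1. *For every positive definite $\Sigma$ and every $\Delta\ge6$,*

$$c\,\Delta^{-5}\,\mathcal W(\Sigma)\le\mathcal C_\Delta(\Sigma,0)\le C\,\mathcal W(\Sigma).$$

*The upper bound is achieved by a GMRF on a planar graph with at most six neighbours per node, whose marginal distribution at $n$ of the nodes is exactly $\mathsf N(0,\Sigma)$.*

The two inequalities are Lemma 1 and Lemma 2 in the appendices. To see what (1) measures, note that a Markov chain has $r(A)\le2$ on intervals, so $\mathcal W$ has order $n$. A first order GMRF on a square lattice has $r(A)$ bounded by the perimeter of $A$, and bisection into rectangles gives $\mathcal O(n^{3/2})$. The result says that any covariance with such ranks can be represented at that cost, and that small ranks are the only source of savings.

### 2.3. Main result 2

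Cross-covariances often have full rank but few large canonical correlations. Let $\rho_1(A)\ge\rho_2(A)\ge\cdots$ be the canonical correlations between $x_A$ and $x_{A^c}$, that is, the singular values of $\Sigma_{A,A}^{-1/2}\Sigma_{A,A^c}\Sigma_{A^c,A^c}^{-1/2}$, followed by zeros. The mutual information not carried by the first $r$ canonical pairs is

$$\tau_A(r)=-\tfrac12\sum_{k>r}\log\{1-\rho_k(A)^2\}.$$

Minimising over hierarchies and integers $r_A\ge0$, put

$$\mathcal W(\Sigma,\varepsilon)=\min\Big\{\sum_{A\in\mathcal T}(1+r_A)^3:\ \sum_{A\in\mathcal T}\tau_A(r_A)\le\varepsilon\Big\}. \tag{2}$$

MAIN RESULT 2. *For every positive definite $\Sigma$, every $\Delta\ge6$ and $0\le\varepsilon\le1$,*

$$c\,\Delta^{-5}\,\mathcal W(\Sigma,C\varepsilon\log n)\le\mathcal C_\Delta(\Sigma,\varepsilon)\le C\,\mathcal W(\Sigma,\varepsilon).$$

*Moreover, every choice of $\mathcal T$ and $\{r_A\}$ yields an explicit planar representation with at most six neighbours, work at most $C\sum_A(1+r_A)^3$, and divergence at most $\sum_A\tau_A(r_A)$.*

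The proof is in App. C. We add three remarks.

(a) The constructed GMRF has $\mathcal O(\sum_A(1+r_A)^2)$ nodes.

(b) Its graph and ordering depend only on $\mathcal T$ and $\{r_A\}$. If one choice satisfies the constraint in (2) throughout a parametric family, the whole family is represented on one graph.

(c) Planarity is a property of the graph. If the sites are drawn at their physical locations, the edges may have to be curved.

## 3. Extensions: Comparing classes of models

### 3.1. Larger neighbourhoods, manifolds and space-time

Definition 1 covers SPDE models of any fixed integer order on meshes of bounded degree. They may be non-stationary or oscillating, and defined on a manifold or in space-time. Applying both halves of Main Result 1 gives the following.

COROLLARY 1. *Every representation with at most $\Delta$ neighbours and non-singular covariance can be replaced by a planar one with at most six neighbours, the same covariance, and at most $C\Delta^5$ times the work.*

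### 3.2. Sparse covariances

The matrices $\Sigma$ and $\Sigma^{-1}$ have the same canonical correlations across every cut. Indeed, in canonical coordinates $\Sigma$ splits into blocks of size at most two, and inverting a $2\times2$ block only changes the sign of its correlation. Hence $\mathcal W(\Sigma^{-1})=\mathcal W(\Sigma)$.

COROLLARY 2. *For every positive definite $\Sigma$ and $\Delta\ge6$, we have $\mathcal C_6(\Sigma,0)\le C\Delta^5\,\mathcal C_\Delta(\Sigma^{-1},0)$.*

In particular, consider a tapered covariance with at most $\Delta$ off-diagonal non-zeros per row. It has an exact GMRF representation whose work is at most $C\Delta^5$ times that of factorising the tapered matrix.

### 3.3. An explicit hierarchy

The minimum in (2) runs over all hierarchies. To compete with mesh-based models in the plane, no search is needed. Suppose the sites lie in $[0,1]^2$ and are more than $2^{-J}$ apart in the maximum norm, where $J\ge1$. Shift the dyadic grids of sides $1,1/2,\dots,2^{-J}$ by one uniformly distributed vector in $[0,1]^2$. Group the sites by squares, and join sibling squares two at a time. This gives a hierarchy $\mathcal T^*$ of depth at most $2J+2$.

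THEOREM 1. *Suppose $\Sigma$ has a representation with divergence at most $\varepsilon\le1$ on the $N$ vertices of a planar triangulation with all angles at least $\theta>0$. Suppose that neighbours are at most $\alpha$ edges apart, and that each row of $B$ is supported on a triangle containing its site. Then, with probability at least $1/2$, there are integers $r_A$ such that*

$$\sum_{A\in\mathcal T^*}\tau_A(r_A)\le CJ\varepsilon,\qquad \sum_{A\in\mathcal T^*}(1+r_A)^3\le C_{\alpha,\theta}\{n+(JN\log N)^{3/2}\}.$$

For a given hierarchy, the best $r_A$ can be found from the canonical correlations by dynamic programming, since the objective in (2) is an integer of size $\mathcal O(n^4)$. Main Result 2 then matches the nominal cost $n+N^{3/2}$ and the accuracy of any such mesh, up to factors polynomial in $J$ and $\log N$. It does so without knowing the mesh or an SPDE.

## 4. Example: Matérn fields observed with noise

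### 4.1. Model summary

Divide $[0,1]^d$ into $n=L^d$ equal cells, and place a site $u_i$ at the centre of each. Let

$$\Sigma=\Phi+\sigma_e^2I,\qquad \Phi_{ij}=\varphi(u_i-u_j),\qquad \varphi(z)=\frac{\sigma^2}{\Gamma(\nu)2^{\nu-1}}(\kappa\|z\|)^\nu K_\nu(\kappa\|z\|), \tag{3}$$

where $\sigma$, $\sigma_e$, $\kappa$ and $\nu$ are positive and fixed. The order $\nu+d/2$ of the corresponding SPDE need not be an integer.

### 4.2. Results

THEOREM 2. *Fix $d\ge2$, $\nu>(d-1)/4$, $\Delta\ge6$ and $0<\varepsilon\le1$. For the model (3), as $L\to\infty$,*

$$\mathcal C_\Delta(\Sigma,\varepsilon)\asymp n+n^{6(d-1)/(4\nu+d+1)},$$

*where the implied constants depend only on the fixed parameters.*

In the plane the optimal work is linear for $\nu\ge3/4$, and superlinear for $1/4<\nu<3/4$. For the exponential covariance it has order $n^{6/5}$, compared with $n^{3/2}$ for a regular mesh with one node per site.

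The exponent can be understood as follows. At a small spatial scale $\delta$, a cut through the domain carries about $\delta^{1-d}$ canonical correlations, each of size about $n\delta^{2\nu+d}$. These can be discarded once $n^2\delta^{4\nu+d+1}$ is small. The work for the largest cut is then $\delta^{-3(d-1)}$. App. D proves the upper bound with boxes, and the lower bound for cuts of arbitrary shape.

## 5. Discussion

Whether a GF has a cheap Markov representation with bounded neighbourhoods is a property of its cross-covariances, measured by (1) and (2). Whenever such a representation exists, canonical variates provide one, and first order dependence on a planar graph suffices.

The results have definite limits. The lower bounds concern sparse Cholesky factorisation, and do not apply to iterative, incomplete or hierarchical matrix algorithms. The work does not include forming $Q$, which our general construction does by dense linear algebra, and we do not control the condition number of $Q$. The closed-form matrices of the SPDE approach therefore remain a practical advantage. We also give no efficient algorithm for the optimal hierarchy in general. A natural next step is to compute the representations in Theorem 2 directly from the Matérn parameters.

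## A. Explicit construction

LEMMA 1. *Let $\mathcal T$ be a hierarchy, and let $r_A\ge r(A)$ be integers. Then $\mathsf N(0,\Sigma)$ is a marginal distribution of a GMRF on a planar graph with degrees at most six, with $\mathcal O(\sum_A(1+r_A)^2)$ nodes and work $\mathcal O(\sum_A(1+r_A)^3)$. The graph and its ordering depend only on $\mathcal T$ and $\{r_A\}$.*

The proof eliminates with adjacent rows only, as in Neville elimination (Gasca and Peña, 1992), and orders the nodes by nested dissection (George, 1973).

### A.1. Moves and sweeps

We keep a list $z$ of *active* variables with a positive definite covariance $\Gamma$. Initially $z=x$, arranged so that each cluster is contiguous. Two operations are allowed.

A *move on $i$ using $j$*, where $|i-j|=1$, replaces $z_i$ by a new variable $z_i'$. It replaces $\Gamma$ by

$$\Gamma'=T\Gamma T^{\mathsf T}-\delta^2e_ie_i^{\mathsf T},\qquad T=I-t\,e_ie_j^{\mathsf T}.$$

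Here $t$ is any real number, and $\delta>0$ is small enough that $\Gamma'$ is positive definite. Off the diagonal, this subtracts $t$ times row and column $j$ from row and column $i$. If the new list has covariance $\Gamma'$ and

$$z_i=z_i'+tz_j+\delta\xi, \tag{4}$$

with $\xi$ an independent standard normal variable, then the old list has covariance $\Gamma$.

A *removal* deletes an active variable that is uncorrelated with all other active variables.

Suppose a sequence of operations empties the list. Read backwards, it generates each removed variable independently and each replaced variable by (4). This defines a non-degenerate Gaussian distribution for all the variables, under which $x\sim\mathsf N(0,\Sigma)$. The density is a product of univariate factors and one factor for each triple $(z_i,z_i',z_j)$. It is therefore a GMRF on the union $G$ of these triangles.

An *exchange* on positions $(i,i+1)$ consists of a move on each position using the other, in either order. A *sweep* of a contiguous block $z_1,\dots,z_k$ performs exchanges on $(1,2),\dots,(k-1,k)$ in turn.

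*Claim.* If the covariance between the block and the other active variables has rank less than $k$, then $z_k$ can be removed after two sweeps.

Let $R_1,\dots,R_k$ be the rows of that covariance, and choose a non-zero vector $a$ with $\sum_i a_iR_i=0$. A move on $i$ using $j$ preserves this relation if $a_j$ is replaced by $a_j+ta_i$. In each exchange of the first sweep, move first on $i$, so that $a_{i+1}\ne0$ whenever $a_i\ne0$. Then move on $i+1$ to make $a_i=0$. The vector $a$ stays non-zero, so $R_k=0$ at the end of the sweep.

For the second sweep, put $g_i=\Gamma_{ik}$. When $i<k-1$, move first on $i+1$, so that $g_{i+1}\neq0$ whenever $g_i\ne0$. Then move on $i$ to make $g_i=0$. When $i=k-1$, move on $k$ with $t=0$, and then use $\Gamma_{kk}>0$ to make $g_{k-1}=0$. The row $R_k$ is still zero, which proves the claim.

### A.2. The graph

We may take $r_A=0$ at the root. Visit the non-singleton clusters, children before parents. At *stage* $A$, apply the claim repeatedly to the block descending from $A$, until at most $r_A$ variables remain.

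The claim applies because every earlier operation took place inside $A$ or inside $A^c$. The covariance between the block and the rest has therefore undergone only row operations, column operations and deletions, and its rank is at most $r(A)$. The root stage empties the list.

If $A$ has children $A'$ and $A''$, its stage begins with $k_A\le2+r_{A'}+r_{A''}$ variables. It performs at most $2k_A$ sweeps and creates at most $4k_A^2$ variables. Each exchange involves two old and two new variables, and each variable takes part in at most two exchanges. Hence all degrees are at most six.

For planarity, add a temporary apex joined to the active variables, with its edges in list order. Initially this is a star. For an exchange, subdivide two consecutive apex edges by the two new variables. The remaining edges of the exchange join the old pair, join the new pair, and form one diagonal. They can be drawn in the face between those two apex edges. A removal deletes an apex edge. The graph thus remains planar throughout.

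### A.3. The ordering

Call a variable *inner* if it is created, and then replaced or removed, within one stage. We eliminate all inner variables first.

Fix a stage, write $k=k_A$, and index its exchanges by sweep and position in a $2k\times k$ array. Two exchanges that share a variable differ by at most one in each index. Variables that are not inner occur only in the first and last sweeps. Bisect the array recursively across its longer side. Assign each inner variable to the smallest rectangle containing all its exchanges, and eliminate subrectangles before their parents.

Consider a rectangle with longer side $m$. Only $\mathcal O(m)$ variables take part in its exchanges without being assigned to a smaller rectangle. A path from a variable assigned to this rectangle, through earlier variables, can reach no later variable except these. The rectangle therefore contributes $\mathcal O(m^3)$ to the work. There are $\mathcal O(k^2/m^2)$ rectangles of each dyadic size $m$, so the stage contributes $\mathcal O(k^3)$.

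Finally, eliminate the remaining variables in the order of the stages that replace or remove them. At most $k_A$ belong to stage $A$. The variables in the block at the end of that stage separate all other variables descending from $A$ from the rest of $G$, and they are eliminated later. Hence $d_v\le2k_A$ for the variables of stage $A$. The total work is $\mathcal O(n+\sum_Ak_A^3)$, which proves Lemma 1. □

## B. From orderings to hierarchies

### B.1. The converse bound

LEMMA 2. *If $\Sigma$ is the covariance of a representation with at most $\Delta\ge1$ neighbours, then $\mathcal W(\Sigma)\le C\Delta^5\cdot\text{work}$.*

PROOF. For a set $U$ of nodes, let $e(U)$ be the number of edges leaving $U$, and let $\partial U$ be the set of their outer endpoints. We first construct a hierarchy on the nodes such that

$$\sum_U\{1+e(U)\}^3\le C\Delta^5\sum_vd_v^2. \tag{5}$$

Let $T_v$ be the component containing $v$ in the subgraph induced by $1,\dots,v$, so that $d_v=1+|\partial T_v|$. The components of $T_v\setminus\{v\}$ are sets $T_u$, and we call these $u$ the children of $v$. This is the elimination forest (Liu, 1990). Its roots have $d_v=1$, and all other nodes have $e(T_v)\ge1$.

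*Step 1: grouping the nodes.* Declare each root to be a *head*. For a head $t$, write $d=d_t$ and start with $S=\{t\}$. While $|S|<d$, add a child $v\notin S$ of a member of $S$ satisfying $d_v^2\ge d^2/(8\Delta)$, as long as one exists. When this stops, let $H_t$ be the set of children of members of $S$ that are not in $S$. These become heads, and the procedure is repeated. The resulting sets $S$ partition the nodes.

The set $T_t$ is the disjoint union of $S$ and the sets $T_v$, $v\in H_t$. Every edge leaving such a $T_v$ ends in $S\cup\partial T_t$, which has fewer than $2d$ nodes. Since $d_v\le2e(T_v)$, we obtain

$$\sum_{v\in H_t}e(T_v)\le2\Delta d,\qquad\sum_{v\in H_t}d_v\le4\Delta d,\qquad\max_{v\in H_t}d_v\le2d. \tag{6}$$

If $|S|<d$, then every $v\in H_t$ has $d_v^2<d^2/(8\Delta)$, and (6) gives $\sum_{v\in H_t}d_v^3\le d^3/2$. If $|S|=d$, then

$$\sum_{v\in H_t}d_v^3\le16\Delta d^3\le128\Delta^2\sum_{u\in S}d_u^2.$$

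Let $X$ be the sum of $d_t^3$ over all heads. Each head is a root or belongs to exactly one $H_t$. Hence $X\le N+X/2+128\Delta^2\sum_vd_v^2$, and so

$$X\le258\,\Delta^2\sum_vd_v^2. \tag{7}$$

*Step 2: merging.* For a head $t$, regard the single nodes of $S$ and the sets $T_v$, $v\in H_t$, as pieces, and give each piece $U$ the weight $e(U)$. By (6), the total weight is at most $3\Delta d_t$. Repeatedly merge the two lightest pieces and add their weights, until $T_t$ is formed.

A merge made when $m$ pieces remain has weight at most $6\Delta d_t/m$. Since $e$ is subadditive, this weight bounds $e$ for the merged set. The sum of $e(U)^3$ over these merges is thus at most $C\Delta^3d_t^3$. Finally merge the components of $G$, for which $e=0$. There are $2N-1$ clusters, and single nodes have $e\le\Delta$. Therefore (7) implies (5).

*Step 3: passing to the sites.* Assign site $i$ to a node $\pi(i)$ in the support of row $i$ of $B$, or to any node if that row is zero. Let $A=\pi^{-1}(U)$. The identity

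$$(Q^{-1})_{U,U^c}=-Q_{U,U}^{-1}\,Q_{U,U^c}\,(Q^{-1})_{U^c,U^c}$$

shows that $(Q^{-1})_{U,U^c}$ has rank at most $e(U)$. By the clique condition, $B_{A,U^c}$ and $B_{A^c,U}$ each have at most $e(U)$ non-zero columns. As $D$ is diagonal, it follows that $r(A)\le3e(U)$. Also, every subset $A$ of a single fibre $\pi^{-1}(v)$ has $r(A)\le\Delta+1$.

The distinct non-empty sets $\pi^{-1}(U)$, together with arbitrary hierarchies inside the fibres, form a hierarchy of the sites. By (5), it satisfies the required bound. □

### B.2. Reducing the depth

LEMMA 3. *Every hierarchy can be replaced by one of depth $\mathcal O(\log n)$, while $\sum_A\{1+r(A)\}^3$ increases by at most a constant factor.*

PROOF. We use the heavy paths of Sleator and Tarjan (1983). Partition the clusters into maximal chains $A_1\supset\cdots\supset A_m$, in which each set is a designated largest child of its predecessor and $A_m$ is a single site. Put $A_{m+1}=\emptyset$, and call the sets $A_i\setminus A_{i+1}$ *items*. Each item except the last begins another chain, and has at most $|A_1|/2$ sites. An interval of items has union $A_i\setminus A_{j+1}$. Since $r$ is subadditive and unchanged by complementation,

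$$r(A_i\setminus A_{j+1})\le r(A_i)+r(A_{j+1}). \tag{8}$$

Split each chain recursively in *rounds*. In a round, an interval with at least two items is divided into at most five consecutive parts. These are its first item, its last item, a median interior item weighted by numbers of sites, and the two intervals between them. The division is carried out by at most four binary splits of intervals.

Each part is a single item or has at most half the sites of the interval. A given site therefore passes through at most $2\log_2n+1$ rounds over all chains, which bounds the depth.

Each position in a chain is an endpoint of intervals in at most three rounds. These are the round that cuts there and one further round on each side, after which the adjacent parts are single items. Each old cluster thus occurs on the right of (8) a bounded number of times. □

## C. Approximation by canonical variates

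Let $X_A$ be the linear span of $\{x_i:i\in A\}$. The canonical correlations $\rho_k(H,F)$ between two subspaces are the singular values of the orthogonal projection from $H$ to $F$. Their mutual information is $I(H;F)=-\frac12\sum_k\log\{1-\rho_k(H,F)^2\}$. If $H$ has codimension $r$ in $H'$, interlacing of singular values gives

$$\rho_{k+r}(H',F)\le\rho_k(H,F)\le\rho_k(H',F). \tag{9}$$

The next construction follows the canonical correlation idea of Irving and Willsky (2001), applied from the leaves upwards.

LEMMA 4. *For every $\mathcal T$ and $\{r_A\}$ there is a positive definite $\tilde\Sigma$ such that $\operatorname{rank}\tilde\Sigma_{A,A^c}\le r_A$ for all $A\in\mathcal T$, and $\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma)\le\sum_A\tau_A(r_A)$.*

PROOF. Visit the clusters, children before parents. Put $H_A=X_A$ for a single site, and $H_A=S_{A'}\oplus S_{A''}$ if $A$ has children $A'$ and $A''$. Take an orthonormal basis of $H_A$ consisting of canonical variates with respect to $X_{A^c}$. Let $S_A$ be spanned by the first $\min(r_A,\dim H_A)$ of them, and $E_A$ by the rest. At the root, take $S_A=0$ and $E_A=H_A$.

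By induction, $X_A=S_A\oplus\bigoplus_{A'\subseteq A}E_{A'}$. In particular, the whole space is the direct sum of the $E_A$. If $A'\not\subseteq A$, then $E_{A'}\subseteq S_A\oplus X_{A^c}$. Counting dimensions gives

$$\bigoplus_{A'\not\subseteq A}E_{A'}=S_A\oplus X_{A^c}. \tag{10}$$

Define $\tilde\Sigma$ by making the spaces $E_A$ independent while keeping their marginal distributions. By (10), $\bigoplus_{A'\subseteq A}E_{A'}$ is then independent of $X_{A^c}$. The rank of $\tilde\Sigma_{A,A^c}$ is therefore at most $\dim S_A\le r_A$.

By the chain rule, the divergence is the sum over $A$ of the information, under $\Sigma$, between $E_A$ and all later spaces $E_{A'}$. By (10), each term is at most $I(E_A;S_A\oplus X_{A^c})$. Since $E_A$ and $S_A$ are independent, this equals

$$I(H_A;X_{A^c})-I(S_A;X_{A^c}),$$

which is at most $\tau_A(r_A)$ by (9). □

LEMMA 5. *Suppose $\mathrm{KL}(\Sigma\,\|\,\tilde\Sigma)\le\varepsilon\le1$, and write $\tilde r(A)=\operatorname{rank}\tilde\Sigma_{A,A^c}$. For any disjoint sets $A_1,\dots,A_m$,*

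$$\sum_j\tau_{A_j}\{\tilde r(A_j)\}\le C\varepsilon .$$

PROOF. Let $E_j$ consist of the elements of $X_{A_j}$ that are uncorrelated with $X_{A_j^c}$ under $\tilde\Sigma$. It has codimension $\tilde r(A_j)$ in $X_{A_j}$. The spaces $E_j$ are mutually orthogonal under $\tilde\Sigma$, so there is a $\tilde\Sigma$-orthonormal basis of the whole space that contains a basis of each. Let $R$ be the covariance of this basis under $\Sigma$.

The space $X_{A_j^c}$ lies in the span $F_j$ of the basis elements outside $E_j$. By (9) and the inequality $\log\det M\le\operatorname{tr}(M-I)$,

$$\tau_{A_j}\{\tilde r(A_j)\}\le I(E_j;F_j)=\tfrac12\log\det R_{jj}+\tfrac12\log\det(R^{-1})_{jj}\le\tfrac12\operatorname{tr}(R+R^{-1}-2I)_{jj},$$

where $jj$ denotes the block belonging to $E_j$. The matrix $R+R^{-1}-2I$ is positive semi-definite. The sum over $j$ is thus at most $\frac12\sum(\lambda+\lambda^{-1}-2)$, taken over the eigenvalues of $R$.

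We also have $\frac12\sum(\lambda-1-\log\lambda)\le\varepsilon\le1$. This confines the eigenvalues to a fixed compact subset of $(0,\infty)$, on which $\lambda+\lambda^{-1}-2\le C(\lambda-1-\log\lambda)$. □

PROOF (MAIN RESULT 2). The upper bound and the construction follow from Lemmas 4 and 1. For the lower bound, apply Lemmas 2 and 3 to the covariance $\tilde\Sigma$ of an optimal representation, and set $r_A=\tilde r(A)$. Clusters at the same depth are disjoint, so Lemma 5 gives $\sum_A\tau_A(r_A)\le C\varepsilon\log n$. □

## D. Proofs

### D.1. The shifted dyadic hierarchy

PROOF (THM. 1). Take $r_A=\tilde r(A)$, the ranks of the given representation. The first inequality follows by applying Lemma 5 at each depth. In the rest of the proof, constants may depend on $\alpha$ and $\theta$.

For a square $R$ of side $\ell$, let $t(R)$ count the triangles that meet its boundary. Let $A$ and $U$ be the sites and vertices in $R$. The non-zero columns of $B_{A,U^c}$, $B_{A^c,U}$ and $Q_{U,U^c}$ all correspond to vertices within $\alpha$ edges of such a triangle. The mesh degrees are bounded, so Step 3 of Lemma 2 gives $\tilde r(A)\le Ct(R)$.

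Put $I=\lceil\log_2N\rceil$. By the angle condition, only $\mathcal O(1)$ triangles of diameter greater than $\ell$ meet $R$. Place a smaller triangle in class $i\le I$ if its diameter lies in $(2^{-i}\ell,2^{1-i}\ell]$, and in class $I+1$ otherwise. Let class $i$ have $N_i$ members, of which $t_i(R)$ meet the boundary of $R$.

We have $t_i(R)\le C2^i$. For $i\le I$ this follows by comparing areas, and for $i=I+1$ it holds because there are at most $2N$ triangles. A triangle of class $i$ meets the shifted grid with probability $\mathcal O(2^{-i})$, and meets at most nine squares. Hence $\mathsf E\sum_Rt_i(R)^2\le CN_i$ at each level. By the Cauchy–Schwarz inequality, summing over all levels,

$$\mathsf E\sum_R\Big\{\sum_it_i(R)\Big\}^2\le CJN\log N .$$

Each cluster other than the root comes from one square or two sibling squares, and each square is used at most twice. The result follows from Markov's inequality and $\sum y^3\le(\sum y^2)^{3/2}$ for $y\ge0$. □

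### D.2. Matérn fields: the upper bound

From now on, constants may depend on the fixed parameters. Put $s=4\nu+d+1$ and $q_0=\lceil s\rceil$. Let $k(z)=\|z\|^{2\nu}$, multiplied by $\log\|z\|$ when $\nu$ is an integer. The series for $K_\nu$ gives

$$\varphi(z)=g_1(\|z\|^2)+k(z)g_2(\|z\|^2),$$

where $g_1$ and $g_2$ are entire and $g_2(0)\ne0$. Consequently, uniformly for bounded $z$ as $t\to0$,

$$\varphi(tz)=P_t(z)+t^{2\nu}\{g_2(0)k(z)+o(1)\}, \tag{11}$$

where $P_t$ is a polynomial of degree at most $2\nu$.

LEMMA 6. *There are constants $b$ and $C$ with the following property. Let $R$ be a cube of side $t\le1$ meeting $[0,1]^d$, let $v\in[0,1]^d$ be at distance $\varrho$ from $R$, and let $q\ge q_0$. Then $u\mapsto\varphi(u-v)$ can be approximated on $R$ by a polynomial of degree less than $q$, with error at most*

$$Ct^{2\nu}(1+\varrho/t)^{-d-1}.$$

*If $\varrho\ge bt$, this bound can be multiplied by $2^{-q}$.*

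PROOF. For $|\beta|>2\nu$ and bounded $z\ne0$, we have

$$|\partial^\beta\varphi(z)|\le C^{|\beta|+1}\beta!\,\|z\|^{2\nu-|\beta|}.$$

This follows from Cauchy's estimate, on a polydisc of radius one for the entire part, and of radius proportional to $\|z\|$ for the singular part. When $\nu$ is an integer, first move the value of the logarithm at the centre into the entire part. That value is $\mathcal O(\|z\|^{-1})$, and $|\beta|\ge2\nu+1$.

The Taylor remainder of order $q$ is thus at most $C(b_0t/\varrho)^q\varrho^{2\nu}$ for some $b_0\ge1$. Since $q_0\ge2\nu+d+1$, this proves both assertions when $\varrho\ge bt$, with $b=2b_0$. When $\varrho<bt$, use (11). □

Bisect the lattice recursively across its longest side, as evenly as possible. Each cluster $A$ corresponds to a box made of whole cells, with bounded aspect ratio. Let $\ell$ be its longest side. We show that, for every $0<\delta\le\ell$, there is a matrix $M$ with

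$$\operatorname{rank}M\le C(\ell/\delta)^{d-1},\qquad\|\Phi_{A,A^c}-M\|_F^2\le Cn^2\ell^{d-1}\delta^s. \tag{12}$$

Put $t_j=2^j\delta$ and $b'=b+\sqrt d$. Layer $0$ consists of the sites of $A$ at distance less than $2b'\delta$ from the boundary of the box. Layer $j\ge1$ consists of those at distance in $[b't_j,2b't_j)$. Cover each non-empty layer $j$ by $\mathcal O((\ell/t_j)^{d-1})$ grid cubes of side $t_j$, and apply Lemma 6 on each with $q=q_0(j+1)$. The resulting matrix has rank at most $C\sum_j(\ell/t_j)^{d-1}(j+1)^d$, which gives the first bound in (12).

Every site is at least $1/(2L)$ from the boundary, so a non-empty layer has $t_j\ge c/L$. It therefore contains at most $Cn\ell^{d-1}t_j$ sites. For each of its cubes, the sum of $(1+\varrho/t_j)^{-2d-2}$ over all sites $v$ is at most $Cnt_j^d$. When $j\ge1$, all sites in $A^c$ satisfy $\varrho\ge bt_j$. The squared error from layer $j$ is thus at most $Cn^2\ell^{d-1}t_j^s4^{-q_0j}$. Summing over $j$ proves (12).

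Since $\Sigma\succeq\sigma_e^2I$, each $\rho_k(A)$ is at most $\sigma_e^{-2}$ times the $k$th singular value of $\Phi_{A,A^c}$. With $r_A=\operatorname{rank}M$, it follows that $\tau_A(r_A)\le Cn^2\ell^{d-1}\delta^s$ whenever the right-hand side is sufficiently small.

As $s>3$, we may fix $\gamma\in(1/s,1/3)$. For a small constant $\eta>0$, choose

$$\delta=\min(\ell,\ \eta\,n^{-2/s}\ell^\gamma).$$

There are $\mathcal O(\ell^{-d})$ clusters of each dyadic size $\ell$. Hence

$$\sum_A\tau_A(r_A)\le C\eta^s\sum_\ell\ell^{\gamma s-1}\le\varepsilon$$

when $\eta$ is small enough. For this $\eta$,

$$\sum_A(1+r_A)^3\le Cn+Cn^{6(d-1)/s}\sum_\ell\ell^{3(d-1)(1-\gamma)-d}.$$

The last exponent is positive, so the dyadic sum is bounded. Main Result 2 now gives the upper bound in Theorem 2. □

### D.3. Matérn fields: the lower bound

Consider any representation with divergence at most $\varepsilon$, and the hierarchy that Lemma 2 provides for $\tilde\Sigma$. Descending through larger children, we find a cluster with $n/3\le|A|\le2n/3$. The work is at least $n$, and at least $c\,\tilde r(A)^3$. It therefore suffices to show that $\tilde r(A)\ge cn^{2(d-1)/s}$.

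Let $K$ be a large constant, to be chosen at the end, and put

$$w=\lceil KLn^{-2/s}\rceil,\qquad\delta=w/L,\qquad m=w^d,\qquad\lambda=m\delta^{2\nu}.$$

Since $s>2d$, we have $w\to\infty$. Also $\delta\to0$, $n^2\delta^s\to K^s$, and $\lambda^2=n^2\delta^s\delta^{d-1}\to0$. The constants in the three steps below do not depend on $K$ or $A$, provided $n$ is large enough.

*Step 1: many mixed windows.* A *window* is a cube of $w^d$ cells. Call it *mixed* if the proportion of its sites in $A$ lies in $[1/10,9/10]$. Tile the domain by windows, apart from a strip of vanishing volume.

If at least a tenth of the tiles are mixed, we have at least $c\delta^{-d}$ mixed windows. Otherwise, at least a tenth have proportion above $9/10$, and at least a tenth have proportion below $1/10$. The edge-isoperimetric inequality for grids (Bollobás and Leader, 1991) says that a set of density between $1/10$ and $9/10$ in $\{1,\dots,M\}^d$ has at least $cM^{d-1}$ boundary edges. There are thus at least $c\delta^{1-d}$ adjacent pairs of tiles of which exactly one has proportion above $9/10$. Sliding a window between such a pair changes the proportion by at most $1/w$ per step, so some position is mixed.

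In either case, for any fixed $D_0\ge1$, a greedy selection gives $N_0\ge c(D_0)\delta^{1-d}$ mixed windows at mutual distances at least $D_0\delta$.

*Step 2: one correlated pair in each window.* Rescale a mixed window to the unit cube, and let $U$ and $V$ be its sites in $A$ and $A^c$. Put $M=(k(u-v))_{u\in U,v\in V}$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto the vectors that annihilate all polynomials of degree less than $q_0$, and set $E=\Pi_UM\Pi_V$. Then $M-E$ has rank less than $p=2q_0^d+1$.

Consider the continuous function $f=\det\{k(u_i-v_j)\}_{i,j\le p}$ of $2p$ points in $\mathbb R^d$. Distinct translates of $k$ are linearly independent, because each fails to be smooth at a different point. Thus $f$ is not identically zero. It is analytic on the set where $u_i\ne v_j$ for all $i,j$, and this set is connected since $d\ge2$. Hence $f\ne0$ almost everywhere.

Choose $\eta>0$ so that the closed set $\{|f|\le\eta\}$ has volume less than $10^{-2p}/4$ in $[0,1]^{2pd}$. For large $w$, it contains less than a fraction $10^{-2p}/2$ of all tuples of sites in the window. Therefore $|f|>\eta$ for at least half the tuples in $U^p\times V^p$.

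For each such tuple the corresponding minor of $M-E$ is zero. As $k$ is bounded, some entry of $E$ in that submatrix has absolute value at least $c$. Averaging over tuples gives $\|E\|_F\ge c_1m$. By uniform continuity of $k$, the matrix $M$, and hence $E$, is within Frobenius distance $c_1m/2$ of a matrix of bounded rank. The largest singular value of $E$ is consequently at least $cm$.

For window $i$, let $a_i$ and $b_i$ be the corresponding unit singular vectors, extended by zero. They are supported in $A$ and $A^c$ respectively, and annihilate polynomials of degree less than $q_0$. By (11), after a change of sign if necessary,

$$a_i^{\mathsf T}\Phi b_i\ge c\lambda. \tag{13}$$

*Step 3: combining the windows.* Let $\varrho_{ij}$ be the distance between windows $i$ and $j$. The vectors have $\ell_1$-norms at most $\sqrt m$. Lemma 6 therefore bounds each of $|a_i^{\mathsf T}\Phi a_j|$, $|b_i^{\mathsf T}\Phi b_j|$ and $|a_i^{\mathsf T}\Phi b_j|$ by

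$$C\lambda(1+\varrho_{ij}/\delta)^{-d-1}.$$

The vectors $(a_i^{\mathsf T}x)_i$ and $(b_i^{\mathsf T}x)_i$ thus have covariance matrices of norm at most $\sigma_e^2+C\lambda\le C$. Their cross-covariance has diagonal entries satisfying (13), and absolute off-diagonal row and column sums at most $C\lambda D_0^{-d-1}$. For a sufficiently large fixed $D_0$, all its singular values are at least $c\lambda$. By (9), $\rho_{N_0}(A)\ge c\lambda$.

If $\tilde r(A)\le N_0/2$, it follows that

$$\tau_A\{\tilde r(A)\}\ge cN_0\lambda^2\ge cn^2\delta^s\ge cK^s.$$

For a sufficiently large constant $K$, this contradicts Lemma 5. With $K$ so fixed, $\tilde r(A)>N_0/2\ge cn^{2(d-1)/s}$, and Theorem 2 is proved. □
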